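# A Near-Exact Criterion for Rectifying Singular Safety Constraints of Multi-Input Systems without Input Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a safety constraint with weak or mixed relative degree can be made into a control barrier function (CBF) by changing it only in an arbitrarily thin layer around its boundary. We consider constraints with compact boundary, and systems in which unconstrained inputs fully actuate $m$ states while the other $d$ states follow a drift. To each boundary point where the input has no first-order effect we attach a *recovery rate*, found by maximizing the drift over a connected piece of the boundary. A negative rate at a nondegenerate such point rules out every sufficiently close CBF. Positive rates yield smooth, time-invariant CBFs under two conditions: the drift is nondegenerate, and either $m\ge 2+\sqrt{2d}$ or the constraint has a definite Hessian along two actuated directions at the offending points. For generic data with $m\ge2+\sqrt{2d}$, this settles the question except at rate zero. No continuous virtual controller, dynamic extension or condition on Euler characteristics is needed. The proof establishes existence and does not give a closed-form CBF.

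## I. Introduction

Control barrier functions (CBFs) [1] reduce a safety requirement to one inequality on the input. The function $\psi$ that describes the requirement is seldom a CBF itself, since the input may disappear from its derivative on the boundary of the constraint set. One then looks for a CBF whose safe set is close to the constraint set.

High-order CBFs [2], [3] differentiate $\psi$ until the input appears. Backstepping [4] and its variants [5], [6] make the system track a smooth virtual controller. Inputs that appear at different orders can be aligned by dynamic extension [7]. Our starting point is the rectified CBF (ReCBF) of Ong, Cohen, Molnar and Ames [8], which subtracts from $\psi$ a term that is active only where the drift is unsafe. ReCBFs allow weak and mixed relative degree, provided the drift is safe wherever the relevant Lie derivatives vanish. All of these conditions are sufficient only. When they fail, they do not say whether the formula or the constraint is at fault.

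Necessary conditions have come from topology. A compact safe set with nonzero Euler characteristic forces a Brockett-type condition on the dynamics [9], [10]. These results concern one prescribed set, and do not decide whether a nearby set would work. A related difficulty arises in stabilization when no continuous virtual controller exists [11]. For triangular systems it has been handled with time-periodic feedback [12].

The main contribution of this paper is a criterion for whether *any* local modification of $\psi$ is a CBF. It applies when the boundary is compact and unconstrained inputs fully actuate part of the state. At each boundary point where $L_g\psi=0$, we move the actuated coordinates along the boundary and ask whether the drift can be made to point inward, as measured by the normal at the *original* point. A weak form of this condition is necessary at nondegenerate points (Theorem 1). Its strict form is sufficient under a nondegeneracy assumption on the drift and an assumption that requires at least two inputs (Theorem 2). Weak and mixed relative degree are thus governed by the same quantity. We are not aware of an earlier criterion of this kind.

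Several ideas in the proofs are classical. Theorem 1 is a Ważewski-type argument [13]. Theorem 2 rests on a planar device that we call a valve, inspired by Wilson's plugs [14] and Asimov's round handles [15]. Its transverse cell walls recall Thurston's jiggling [16]. We also use averaging over invariant measures [17] and the principle that robust safety yields a barrier [13], [18], and we prove the versions needed.

## II. Preliminaries and Problem Formulation

### A. Control Barrier Functions

Consider a smooth control affine system $\dot x=f(x)+g(x)u$ of the form

$$\dot y=F(y,w),\qquad \dot w=f_w(x)+g_w(x)u. \tag{1}$$

The state is $x=(y,w)\in M=\mathbb R^d\times W$, where $W$ is an $m$-dimensional manifold without boundary. The input is unconstrained and $g_w(x)$ maps onto $T_wW$, so feedback can assign $\dot w$ freely. Every system on $\mathbb R^n$ with a constant input matrix has this form in suitable linear coordinates.

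We call the sets $\{y\}\times W$ *fibers*, and vector fields tangent to them *vertical*. For smooth $h$, we have $L_gh=0$ exactly when $\partial_wh=0$, and then $L_fh=\partial_yh\,F$.

**Definition 1.** A smooth $h:M\to\mathbb R$ with compact zero set is a *strict CBF* if

$$h(x)=0,\quad L_gh(x)=0\quad\Longrightarrow\quad L_fh(x)>0. \tag{2}$$

By a partition of unity, (2) gives a smooth feedback with $\dot h>0$ on $\{h=0\}$, which renders $\mathcal S=\{h\ge0\}$ forward invariant. If $\mathcal S$ is compact, then $\dot h\ge-\alpha h$ near $\mathcal S$ for a large constant $\alpha$, so $h$ is a CBF in the sense of [8]. Conversely, a CBF in that sense with compact safe set becomes strict after a slight lowering of its level and a smoothing.

### B. Rectifiable Constraints

Let $\mathcal C=\{\psi\ge0\}$, where $\psi$ is smooth and has a compact zero set.

**Definition 2.** Let $\Omega\supset\{\psi=0\}$ be open. The constraint $\psi$ is *rectifiable in $\Omega$* if some strict CBF coincides with $\psi$ outside a compact subset of $\Omega$. It is *rectifiable* if this holds for every such $\Omega$.

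Write $p(x)=\partial_y\psi(x)$ and

$$Z=\{\partial_w\psi=0\},\qquad \Gamma=Z\cap\{\psi=0\},\qquad \Gamma^-=\{x\in\Gamma: p(x)F(x)\le0\}.$$

The points of $\Gamma$ are the *singular points*, and $\Gamma^-$ is where $\psi$ violates (2). A singular point is *nondegenerate* if the Hessian $\partial_w^2\psi$ is nonsingular there.

**Example 1.** Let $y\in\mathbb R$, $w\in(\mathbb R/2\pi\mathbb Z)^3$, $\dot w=u$, and

$$\psi=y+\sum_i\cos w_i,\qquad F=\Big(\sum_i\cos w_i\Big)^2-2+a\sum_i\sin^2w_i,\qquad a\ge0.$$

The singular points have $w\in\{0,\pi\}^3$, and six of them are saddles of $\psi(y,\cdot)$. At a saddle, $L_f\psi=-1$ and $L_gL_f^k\psi=0$ for all $k\geq 0$, whatever the value of $a$. As $y$ varies with $w$ fixed, the ReCBF of [8] vanishes at a point where it is active and $L_g\psi=L_gL_f\psi=0$. Hence the hypothesis of [8, Thm. 2] fails for every choice of hyperparameters. We will see that $\psi$ is rectifiable for $a>3/8$ and is not for $a<3/8$.

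## III. A Criterion for Rectifiability

For $x=(y,w)\in\Gamma$, let $\mathcal L(x)$ be the connected component of $x$ in $\{\psi=0\}\cap(\{y\}\times W)$. The *recovery rate* at $x$ is

$$R(x)=\max_{x'\in\mathcal L(x)}\ p(x)\,F(x'). \tag{3}$$

The covector in (3) is frozen at $x$, while the drift is evaluated at $x'$.

### A. A Necessary Condition

**Theorem 1.** *If $\psi$ is rectifiable, then $R\ge0$ on the closure of the set of nondegenerate singular points.*

*Proof.* A Hausdorff limit of compact connected sets is connected, so $R$ is upper semicontinuous. It therefore suffices to exclude a nondegenerate $x^*=(y^*,w^*)$ with $R(x^*)<0$.

Choose a compact neighborhood $B\subset W$ of $\mathcal L(x^*)$ such that $p(x^*)F(y^*,\cdot)<0$ on $B$ and $\psi(y^*,\cdot)\ne0$ on $\partial B$. The Morse lemma with parameters gives fiber coordinates near $x^*$ in which

$$\psi=c(y)+|w^+|^2-|w^-|^2,\qquad dc(y^*)=p(x^*)\neq0.$$

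Take a small regular value $\delta>0$ of $\psi(y^*,\cdot)$. For a small closed ball $Y$ about $y^*$ and some $\gamma>0$, the following hold:

- the chart contains $\{y\in Y,\ |w^\pm|^2\le\delta\}$, and this set lies in $Y\times B$;
- $|\psi|>\delta$ on $Y\times\partial B$, and $\partial_w\psi\neq0$ on $\{\psi=\delta\}\cap(Y\times B)$;
- $|c|<\delta/2$ and $dc\,F\le-\gamma$ on $Y\times B$.

Pick $y_0$ with $c(y_0)=a>0$, so close to $y^*$ that trajectories in $Y\times B$ starting over $y_0$ cannot reach $\partial Y$ within time $T=2a/\gamma$.

Suppose that a strict CBF $h$ equals $\psi$ outside $\{|\psi|<a/2\}$. Choose a smooth feedback with $\dot h>0$ on $\{h=0\}$ and $\dot\psi>0$ on $\{\psi=\delta\}\cap(Y\times B)$. Move the disc

$$D_0=\{y=y_0,\ w^-=0,\ |w^+|^2\le\delta-a\}$$

by the closed-loop flow for time $T$, stopping each trajectory when $\psi=\delta$. By transversality, this is a continuous homotopy that fixes $\partial D_0$. It stays in $\{-a/2<\psi\le\delta\}$ because $D_0\subset\{h>0\}$, and hence it stays in $Y\times B$.

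The manifold $N=\{y\in Y,\ w^+=0,\ |w^-|^2\le\delta\}$ meets $D_0$ transversally in one point. It misses $\partial D_0$, and the homotopy misses $\partial N$. By invariance of the mod 2 intersection number, some trajectory lies in $N$ at time $T$. This trajectory was never stopped, because $\psi<\delta/2$ on $N$. Thus $\psi\le c\le a-\gamma T=-a$ at its endpoint, a contradiction. ∎

If the Hessian at $x$ is definite, then $\mathcal L(x)=\{x\}$ and $R(x)=L_f\psi(x)$. Such points are rigid: a strict violation of (2) there cannot be repaired locally. At other singular points, $\mathcal L(x)$ can be large.

### B. A Sufficient Condition

**Assumption 1.**

(a) For each $x=(y,w)\in\Gamma^-$ we have $F(x)\ne0$. Moreover, for each $y'$ near $y$, either $0\notin\operatorname{conv}F(y',W)$, or the values of $F(y',\cdot)$ on every nonempty open subset of $W$ span $\mathbb R^d$.

(b) Either $m\ge2+\sqrt{2d}$, or at each point of $\Gamma^-$ the Hessian $\partial_w^2\psi$ is positive or negative definite on some two-dimensional subspace.

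The second alternative in (b) holds whenever the Hessian has rank at least three.

**Theorem 2.** *Let Assumption 1 hold and let $\Omega\supset\{\psi=0\}$ be open. Suppose that each $x\in\Gamma^-$ can be joined, by a path in $\Omega$ lying in one fiber, to a point $x'$ with $p(x)F(x')>0$. Then $\psi$ is rectifiable in $\Omega$.*

The proof is given in Section IV. The point $x'$ need not depend continuously on $x$, and the Hessian may be degenerate. Combining the two theorems gives the criterion.

**Theorem 3.** *Let Assumption 1 hold, and suppose that nondegenerate points are dense in $\Gamma$. Then*

$$R>0\text{ on }\Gamma\quad\Longrightarrow\quad\psi\text{ is rectifiable}\quad\Longrightarrow\quad R\ge0\text{ on }\Gamma. \tag{4}$$

*If $m\ge2+\sqrt{2d}$, both hypotheses hold for a residual set of pairs $(F,\psi)$ in the Whitney topology.*

*Proof.* The connected set $\mathcal L(x)$ lies in one path component of the fiber of $\Omega$, so Theorems 1 and 2 give (4). The last claim follows from Thom's transversality theorem [19]. Generically, $\Gamma$ is a $(d-1)$-manifold, its degenerate points have positive codimension, and $F$ has no zero on it. If $F(y,\cdot)$ maps an open set into a proper subspace, then its derivatives of order at most $k$ fail to span $\mathbb R^d$ there. The codimension of this condition tends to infinity with $k$. ∎

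To obtain a safe set inside $\mathcal C$, apply Theorem 2 to a slightly tightened constraint with $\Omega\subset\{\psi>0\}$. The next result does this.

### C. High-Order Constraints

When the constraint depends on $y$ alone, the input never appears in its first derivative. The criterion then becomes pointwise feasibility.

**Corollary 1.** *Let $W$ be $\mathbb R^m$ with $m\ge2$, the sphere $S^2$, or any compact connected manifold with $m\ge3$. Let $\psi_0:\mathbb R^d\to\mathbb R$ be smooth with $\{\psi_0\ge0\}$ compact. Suppose that the dichotomy in Assumption 1(a) holds for all $y'$ near $\{\psi_0=0\}$, and that for some $w_0\in W$,*

$$\psi_0(y)=0\quad\Longrightarrow\quad F(y,w_0)\ne0\ \text{ and }\ \sup_{w\in W}\ d\psi_0(y)F(y,w)>0.$$

*Then, for every compact $K\subset\{\psi_0>0\}\times W$, some strict CBF has a compact safe set with $K\subset\mathcal S\subset\{\psi_0>0\}\times W$.*

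*Proof.* Choose a proper Morse function $\phi\ge1$ on $W$ with finitely many critical points, all of them extrema if $m=2$. After composing with a diffeomorphism, these points are as close to $w_0$ as we like. Put $\psi=\psi_0-\varepsilon\phi$ and $\Omega=(\{\psi_0>0\}\times W)\setminus K$.

For small $\varepsilon>0$, the set $\{\psi\geq 0\}$ is compact, lies in $\{\psi_0>0\}\times W$, and has $\psi>0$ on $K$. Singular points have $\psi_0(y)=O(\varepsilon)$, so their fibers lie entirely in $\Omega$. The hypotheses of Theorem 2 follow. ∎

## IV. Construction of the Barrier

This section proves Theorem 2. High-gain ascent of $\psi$ along the fibers drives the state to $Z$, where the drift may carry it out of $\mathcal C$. We place many thin valves in its way. To pass a valve, the state must first ride a periodic orbit in the fiber. That orbit is routed through points with helpful drift, which push the state back.

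We may assume that $\Gamma^-\neq\emptyset$. Fix a compact neighborhood $\mathcal W\subset\Omega$ of $\{\psi=0\}$.

### A. Recovery Velocities

A residual set of functions $\psi$ has the following two properties.

- Every $\psi(y,\cdot)$ has only isolated critical points.
- $\Gamma$ is a $(d-1)$-manifold, in which the points of Hessian corank $\nu$ form a submanifold of codimension $\nu(\nu+1)/2$.

Both follow from Thom's theorem [19], the first because germs with a non-isolated critical point have infinite codimension [20].

Perturb $\psi$ inside $\mathcal W$, slightly in $C^2$, so that these properties hold near its zero set. The new $\Gamma^-$ is close to the old one, so the hypotheses of Theorem 2 persist. If $m\ge2+\sqrt{2d}$, then $\nu<\sqrt{2d}$ and the Hessian has rank at least three. In both cases of Assumption 1(b), the Hessian is therefore definite on a plane at each point of $\Gamma^-$. Also, $\Gamma$ meets each fiber in a finite set.

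A *target* is a point $w_i\in W$ together with a compact set $O_i\subset M$ such that, for all $(y,w)\in O_i$:

- $(y,w_i)\notin\Gamma$;
- $(y,w_i)$ is joined to $(y,w)$ in the fiber of $\Omega$;
- $p(y,w)F(y,w_i)>0$.

The interiors of finitely many $O_i$, with distinct $w_i$, cover $\Gamma^-$. Write $T_i=\{(y,w_i):(y,w)\in O_i\}$. Choose smooth weights $\lambda_i\ge0$ supported in $O_i$, with $\sum\lambda_i\le1$ and equality near $\Gamma^-$. Set

$$V(x)=\sum_i\lambda_i(x)F(y,w_i)+\Big(1-\sum_i\lambda_i(x)\Big)F(x),\qquad I(x)=\operatorname{conv}\{F(x),V(x)\}.$$

Then $pV>0$ on $\Gamma$. Call a point of $\Gamma^-$ *opposed* if $F$ and $V$ are linearly dependent there. At such a point, $V$ is a negative multiple of $F$, and $pF<0$.

Near a nondegenerate point, $Z$ is a graph over $y$. Let $c(y)$ be the value of $\psi$ on this graph, so that $dc=p$. Evaluated on the graph,

$$X=(pV)F-(pF)V$$

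is a vector field in $y$ that is tangent to the level sets of $c$.

**Lemma 1.** *The targets and weights can be chosen so that there are finitely many opposed points, each of which is nondegenerate and is a hyperbolic zero of $X|_{\{c=0\}}$.*

*Proof.* At an opposed point, $0\in\operatorname{conv}F(y,W)$. By Assumption 1(a), there are further targets near that point whose drifts span $\mathbb R^d$. Add finitely many of them with small weights, and renormalize. Then at every opposed point, the drifts with positive weight span $\mathbb R^d$. Near the opposed points, every small perturbation of $V$ is now realized by a change of weights, up to a positive factor.

Being parallel to $F$ is a condition of codimension $d-1$, and the degenerate part of $\Gamma$ has dimension at most $d-2$. A first generic perturbation therefore makes all opposed points nondegenerate. Adding $v\in\ker p$ to $V$ adds $-(pF)v$ to $X$, so a second generic perturbation makes the zeros of $X|_{\{c=0\}}$ hyperbolic. They are then isolated, and hence finite in number. ∎

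### B. Cells

Near each $z\in\Gamma^-$, the splitting lemma gives fiber coordinates $(\eta,\xi)\in\mathbb R^{m-2}\times\mathbb R^2$, depending smoothly on $y$, in which

$$\psi=\psi_1(y,\eta)+\tfrac{\sigma}{2}|\xi|^2,\qquad\sigma\in\{1,-1\}. \tag{5}$$

Points of $Z$ have $\xi=0$. A *box* at $z$ is a small open set $P=L\times B\subset\mathcal W$ in these coordinates. Here $L$ is a neighborhood of $y$, $B$ is the product of an $\eta$-ball and a $\xi$-disc, and $\bar L\times\partial B$ misses $Z$. Arbitrarily small boxes exist because $z$ is isolated in its fiber of $Z$. We require that $\sum\lambda_i=1$ on $P$, and that $P$ meets only those $O_i$ that contain $z$.

*Routes.* Let $z=(y,\eta,0)\in O_i$. Choose $\varrho>0$ so that the segment from $z$ to $(y,\eta,\varrho e_1)$ lies in the chart and in $\Omega$, and misses all target sets. Since $m\ge2$, an embedded arc in the fiber of $\Omega$ joins its endpoint to $(y,w_i)$ while avoiding $\Gamma$ and the other target sets.

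Thicken this arc to a ball centered at $w_i$. Cut off the radial contraction of the ball near its boundary and in $y$. This gives a vertical flow $\Psi^t$ with three properties:

- its support is compact in $\Omega$ and misses $\Gamma$ and the other target sets;
- it never increases the distance to $w_i$ in the coordinates of the ball;
- $\Psi^t(y',\eta',\varrho e_1)\to(y',w_i)$ as $t\to\infty$, for $(y',\eta')$ near $(y,\eta)$.

We take the box so small that these statements about the segment and the flow hold for all $(y',\eta')$ in its closure.

Each box also receives a function $\tau(y)$ with

$$d\tau\,F>0>d\tau\,V\quad\text{on }Z\cap\bar P. \tag{6}$$

*Special boxes.* At an opposed point, use coordinates $(c,q)$ for $y$, centered at that point. By hyperbolicity, there are a quadratic form $\varphi(q)$ and a constant $C_1$ such that $X\varphi>0$ near the point whenever $|q|>C_1|c|$. Put $\tau=\varphi(q)-c$. Then (6) holds on a small box.

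The point of $I$ at which $p$ vanishes is a positive multiple of $X$, and $d\tau\,X=X\varphi$. Therefore, on $Z\cap\bar P\cap\{|q|>C_1|c|\}$,

$$v\in I,\quad d\tau\,v\le0\quad\Longrightarrow\quad pv>0. \tag{7}$$

Choose these boxes with disjoint closures.

*Ordinary boxes.* At any other $z\in\Gamma^-$, the vectors $F$ and $V$ are independent. Choose a linear $\tau$ with $d\tau\,F>0>d\tau\,V$, whose zero on $I(z)$ is so close to $V$ that (7) holds at $z$. Center the $y$-coordinates at $z$, complete $\tau$ to linear coordinates $(\tau,q)$, and take the lens

$$L=\{|\tau|<r^2-|q|^2\}.$$

Its boundary lies in two smooth *faces*, whose tangent planes tend to $\ker d\tau$ as $r\to0$. For a small box, (6) and (7) hold on $Z\cap\bar P$. Moreover, if $y$ lies on a face, then $pv>0$ for every $v\in I$ tangent to that face.

Cover the part of $\Gamma^-$ outside the special boxes by finitely many ordinary boxes whose closures contain no opposed point. List all boxes as $P_1,P_2,\dots$, with the ordinary ones first. The *cells* are the disjoint open sets

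$$\mathcal P_j=P_j\setminus\bigcup_{j'<j}\bar P_{j'}.$$

Each opposed point lies in its special cell. A point of $Z$ that belongs to some box lies either in a cell, or in the closure of an ordinary box with $y$ on a face.

Now fix a small $\delta>0$ with $2\delta<\min_{\partial\mathcal W}|\psi|$, and put $Z_\delta=Z\cap\mathcal W\cap\{|\psi|\le2\delta\}$. We require that $Z_\delta$ misses the supports of all routes, that $pV>0$ on $Z_\delta$, and that $pF>0$ on the part of $Z_\delta$ outside the boxes. Lemma 6 imposes further smallness conditions on $\delta$, which involve only the data fixed so far.

### C. A Planar Valve

For $\zeta\in\mathbb R^2$, let $J\zeta=(-\zeta_2,\zeta_1)$ and define

$$\begin{aligned}
Y_*&=\zeta, & Y_0&=(|\zeta|^2-1)\zeta+J\zeta,\\
Y_1&=(|\zeta|^2-1)\zeta+(1+\zeta_1-\zeta_2)J\zeta,\qquad & Y_2&=\zeta+e_1.
\end{aligned}$$

Define a smooth family of fields $Y^s$ and switches $b^s\in[0,1]$, for $s\ge0$, by convex interpolation between consecutive columns of this table:

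| $s$ | $0$ | $1$ | $[2,3]$ | $4$ | $[5,6]$ | $[7,\infty)$ |
|---|---|---|---|---|---|---|
| $Y^s$ | $Y_*$ | $Y_0$ | $Y_0$ | $Y_0$ | $Y_1$ | $Y_2$ |
| $b^s$ | $0$ | $0$ | $1$ | $0$ | $0$ | $0$ |

In particular, $b^s>0$ only when $Y^s=Y_0$. The family has the following properties.

**(V1)** We have $\zeta\cdot Y^s>0$ for $|\zeta|\ge2$. The sum $\ell(Y^s)$ of the two components of $Y^s$ is positive on the segment $[1,2]e_1$.

**(V2)** For $s\in[1,6]$, the field $Y^s$ points strictly out of $\mathcal A=\{\frac12\le|\zeta|\le\frac32\}$ along $\partial\mathcal A$.

**(V3)** For $s\ge5$, the field $Y^s$ points strictly out of a fixed small disc $\Delta\subset\mathcal A$ centered at $-e_1$.

The first two are immediate. For (V3), note that $Y_1$ and $Y_2$ vanish at $-e_1$. Their Jacobians there are $\begin{pmatrix}2&0\\-1&1\end{pmatrix}$ and the identity, and both have positive definite symmetric part.

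Choose thin open neighborhoods $G\Subset G'$ of $[1,2]e_1$ with $\ell(Y^s)>0$ on $\bar G'$. Let $n_0\ge0$ be a smooth function that equals $0$ on $G$ and $1$ off $G'$. Put $D=\{|\zeta|\le2\}$ and $E=D\setminus G$. For each target, fix a different point $q_i\in G$ on the unit circle, close to $e_1$.

### D. The Closed Loop

We build one closed loop for each large integer $k$. Below, $o(1)$ denotes a quantity that tends to zero as $k\to\infty$. The choices are made in the order listed.

*Cutoffs and metric.* For each cell, choose cutoffs $\chi_j(y,\eta)$ and $\chi_j'(y,\eta)$ with compact support in the slice $\mathcal P_j\cap\{\xi=0\}$. We require that $\chi_j'=1$ on $\operatorname{supp}\chi_j$, that the sets $\{\chi_j=1\}$ exhaust the slice as $k\to\infty$, and that $\partial_\eta\chi_j'=0$ near $Z$. The last condition can be met with products of cutoffs adapted to the boxes, because the sides $\bar L\times\partial B$ miss $Z$.

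Choose a fiber metric that is Euclidean in the coordinates (5) on a compact subset of each cell. These subsets should exhaust the cells and contain neighborhoods of $\operatorname{supp}\chi_j'\times\{0\}$. The metrics are convex combinations of finitely many fixed ones, so they are uniformly equivalent on $\mathcal W$. Write $\nabla$ for the fiber gradient. The *core* of $\mathcal P_j$ is the part of its compact subset on which $\chi_j(y,\eta)=1$.

*Scales.* Put $\kappa=1/k$, take $\varepsilon>0$ sufficiently small, and write $\zeta=\xi/\varepsilon$.

*A change of coordinates.* For each target $i$ used by the box $P_j$, draw a planar arc from $\varepsilon q_i$ to $\varrho e_1$. It runs through $\varepsilon G$ and then along the positive axis, avoiding $\varepsilon E$ and the other points $\varepsilon q_{i'}$. Take a planar flow, supported near this arc, that carries $\varepsilon q_i$ to $\varrho e_1$ in unit time. Let $Q_{ji}$ apply this flow to $\xi$ for time $\chi_j'(y,\eta)$.

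Let $\Phi$ be the composition, in any order, of all the maps $\Psi^t_{ji}\circ Q_{ji}$. It is a fiber-preserving diffeomorphism, supported in a compact subset of $\Omega$ that does not depend on $k$. For $\varepsilon$ small and then $t$ large, it has these properties:

- $\Phi$ fixes $Z_\delta$ pointwise.
- For $z\in Z_\delta\cap\operatorname{supp}\chi_j$, it fixes $\{z\}\times\varepsilon E$ pointwise.
- If also $z\in O_i$, it sends $(z,\varepsilon q_i)$ to within $1/k$ of $(y,w_i)$.

To see this, note that the routes are the identity near $Z_\delta$. The support of $Q_{ji}$ consists of a part inside $\mathcal P_j$ and a part whose distance from $Z_\delta$ is bounded below independently of $\varepsilon$. Hence $Q_{ji}$ does not disturb the discs $\{z\}\times\varepsilon D$ of other cells. The point $(z,\varepsilon q_i)$ thus stays fixed until its own pair of maps carries it close to $T_i$. Each later factor is either the identity near $T_i$ or a contraction toward $w_i$.

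Choose bumps $n_i(\zeta)\ge0$ with $\int n_i\,d\theta=1$ over the unit circle. Their supports lie in $G$, so close to $q_i$ that the third property holds on them with error $2/k$.

Set $\tilde F=F\circ\Phi$. If $\tilde h$ is a strict CBF for the drift $\tilde F$, then $h=\tilde h\circ\Phi^{-1}$ is one for $F$. Indeed, $\Phi$ matches their fiber critical points, and $\partial_y\tilde h(x)=\partial_yh(\Phi(x))$ at such points. It therefore suffices to rectify $\psi$ in $\Omega$ for the drift $\tilde F$.

*The vertical field.* Fix a smooth $12$-periodic function $\varpi\ge0$ with $\varpi(t)=t$ on $[2,8]$. Let $U=\nabla\psi$ outside the tubes $\operatorname{supp}\chi_j'\times\{|\zeta|\le3\}$. In such a tube, let $U$ be

$$\dot\eta=\nabla\psi_1,\qquad\dot\zeta=\sigma\Big[(1-\beta)\zeta+\beta\,\frac{Y^s(\zeta)}{\rho}\Big], \tag{8}$$

where

$$s=\chi_j\,\varpi(\sigma k\tau_j),\qquad\rho=\kappa^2+\kappa n_0(\zeta)+b^s\sum_i\lambda_i(y,\eta,0)\,n_i(\zeta).$$

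Here $\beta=\chi_j'\beta_0(|\zeta|)$, and $\beta_0$ is a cutoff equal to $1$ on $[0,2]$ and $0$ on $[3,\infty)$.

Let $H=\psi$ outside the tubes, and $H=\psi-\frac{\sigma}{2}\varepsilon^2\chi_j'\,\vartheta(|\zeta|)$ inside them. Here $\vartheta(r)=r^2$ for $r\le2$, $\vartheta(r)=0$ for $r\ge3$, and $\vartheta'(r)<2r$ for $r>2$. Since $\rho\geq\kappa^2$, a small enough $\varepsilon$ gives

$$\|U-\nabla\psi\|_{C^0}\le1/k,\qquad\|H-\psi\|_{C^1}\le1/k,\qquad dH(U)\ge0. \tag{9}$$

For the last inequality, the $\xi$-part is nonnegative by (V1). The $\eta$-part is $|\nabla\psi_1|^2+O(\varepsilon^2|\partial_\eta\chi_j'||\nabla\psi_1|)$, and $\partial_\eta\chi_j'$ vanishes near $Z$. Equality can hold only on $Z$ and on the discs $\{z\}\times\varepsilon D$ with $z\in Z\cap\operatorname{supp}\chi_j'$.

Define the *layer* $\Sigma=\{x\in\mathcal W:|H|\le\delta\}$. For a gain $\Lambda$, the closed loop $A$ is

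$$\dot y=\tilde F(x),\qquad\dot w=\Lambda U(x).$$

A *pseudo-trajectory* is a piecewise $C^1$ curve with $|\dot x-A(x)|<1/\Lambda$.

### E. Averaging

**Lemma 2.** *Every ergodic $U$-invariant probability measure $\mu$ on $\Sigma$ is carried by a point $z\in Z_\delta$ or by a disc $\{z\}\times\varepsilon D$ with $z\in Z_\delta$. Its mean drift $\int\tilde F\,d\mu$ is within $o(1)$ of $I(z)$. The mean drift is within $o(1)$ of $F(z)$ if $b^s=0$. It is within $o(1)$ of $V(z)$ if $b^s=1$ and $\mu$ is carried by $\{\zeta\in\mathcal A\}$.*

*Proof.* Invariance gives $\int dH(U)\,d\mu=0$, which locates the support. If $\mu$ is the point mass at $z$, the mean drift is $F(z)$. Otherwise $\chi_j(z)>0$, and $\mu$ is invariant under $Y^s/\rho$ on $D$.

Suppose $b^s=0$. Invariance gives $\int\ell(Y^s)\rho^{-1}d\mu=0$. The integrand is at least a positive constant times $\kappa^{-2}$ on $G$. It is nonnegative on $G'$, and it is $O(\kappa^{-1})$ elsewhere. Hence $\mu(G)=O(\kappa)$. On $E$ we have $\tilde F=F(z)+O(\varepsilon)$, which proves the claim in this case.

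Suppose $b^s>0$. Then $Y^s=Y_0$, and $\mu$ is the normalization of $\rho\,d\theta$ on the unit circle. With $a_0=\int n_0\,d\theta>0$, the mean drift is

$$\frac{b^sV(z)+\kappa a_0F(z)}{b^s+\kappa a_0}+o(1).\qquad∎$$

**Lemma 3.** *Fix $k$. Let $\mathcal K\subset\Sigma$ be compact, and let $\gamma$ be a continuous function with $\int\gamma\,d\mu>0$ for every $U$-invariant probability measure on $\mathcal K$. Then there is an $n$ such that, for $\Lambda\ge n$, every pseudo-trajectory $x:[0,T]\to\mathcal K$ satisfies*

$$\int_0^T\gamma(x(t))\,dt\ge\frac Tn-\frac n\Lambda.$$

*Proof.* Otherwise there are counterexamples with $\Lambda_n\ge n$. Since $\gamma$ is bounded, $\Lambda_nT_n\to\infty$. Their normalized occupation measures have a limit point $\mu$ with $\int\gamma\,d\mu\le0$. For smooth $\phi$, integrating $\dot\phi$ and dividing by $\Lambda_nT_n$ gives $\int d\phi(U)\,d\mu=0$. Thus $\mu$ is invariant, a contradiction. ∎

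Apply Lemmas 2 and 3 to a finite $1/k$-net of unit covectors. If $\Lambda$ is large enough for the given $k$, then every pseudo-trajectory in $\Sigma$ and every unit covector $\omega$ satisfy

$$\int_{t'}^{t''}\Big(\omega\dot y-\min_{v\in I(x)}\omega v\Big)dt\ge-o(1)\,(1+t''-t'). \tag{10}$$

**Lemma 4 (valves).** *Let $k$ be large, and let $\Lambda$ be large depending on $k$. Along a pseudo-trajectory that stays in $\Sigma$ and in the core of $\mathcal P_j$, the function $\tau_j$ cannot increase by $18/k$.*

*Proof.* Let $\sigma=1$. After such an increase, there is a subinterval on which $s$ equals $k\tau_j$ minus a multiple of $12$ and runs from $2$ to $8$ within $[2,8]$. The speed $|\dot s|$ is bounded independently of $\Lambda$.

Thus $s\le3$ for an initial time that is bounded below. If $\zeta$ remained in $\mathcal A$ during this time, then (6) and Lemmas 2 and 3, with $\gamma=-d\tau_j\tilde F$, would force $s$ below $2$. Hence $\zeta$ leaves $\mathcal A$. By (V2), it stays outside $\mathcal A$ until $s$ first reaches $6$.

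On $\{4\le s\le8\}$ we have $b^s=0$. The same lemmas, with $\gamma=d\tau_j\tilde F$, show that $s$ cannot drop by $1/4$ in this range. So $s>5$ from now on, and (V3) keeps $\zeta$ outside $\Delta$.

After $s$ first reaches $7.5$, it stays above $7$, so $Y^s=Y_2$. This field expels $\zeta$ from $D$ in time $O(1/\Lambda)$. By (V1) and (8), the state then leaves the core in a further time $O(1/\Lambda)$. This happens before $s$ can reach $8$, a contradiction.

If $\sigma=-1$, reverse time. The $\zeta$-equation becomes the one just treated, and the invariant measures are unchanged. The function $-k\tau_j$ increases by $18$ along the reversed curve, at the rate $k\,d\tau_j\tilde F+O(1/\Lambda)$. The same proof applies. ∎

For each $k$, fix $\Lambda=\Lambda_k\ge k$ so large that (10) and Lemma 4 hold.

### F. No Pseudo-Trajectory Crosses the Layer

Let $x_k$ be pseudo-trajectories in the layers $\Sigma_k$, and write $H_k(t)$ for the value of $H$ along $x_k$. By (9),

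$$\dot H_k\ge p(x_k)\dot y_k-o(1)\ge-C \tag{11}$$

with $C$ independent of $k$. On any compact set disjoint from $Z$, (9) also gives, for large $k$,

$$\dot H_k\ge\gamma_0\max\{\Lambda_k,|\dot x_k|\}, \tag{12}$$

where $\gamma_0>0$ depends only on that set. In particular, crossing a shell free of critical points raises $H_k$ by a fixed amount.

For each special cell, call $Z\cap\mathcal P_j\cap\{|q|\le C_1\delta\}$ its *axis*.

**Lemma 5.** *Let the $x_k$ be defined on a common compact interval. Along a subsequence, $y_k\to y$ uniformly and $H_k\to H_\infty$ pointwise, with $H_\infty+Ct$ nondecreasing. For almost every $t$, every accumulation point $z$ of $x_k(t)$ satisfies*

$$z\in Z_\delta,\qquad\dot y(t)\in I(z),\qquad\dot H_\infty(t)\ge p(z)\dot y(t),$$

*and $d\tau_j\,\dot y(t)\le0$ if $z\in\mathcal P_j$. Moreover, $\dot H_\infty(t)>0$ unless $z$ lies on an axis.*

*Proof.* Convergence follows from the theorems of Arzelà–Ascoli and Helly. For almost every $t$, both $y$ and $H_\infty$ are differentiable at $t$, and $\dot y(t)$ is tangent to every face that contains $y(t)$. Fix such a $t$, and pass to a subsequence with $x_k(t)\to z$.

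Since $H_\infty$ is continuous at $t$, all increments of $H_k$ near $t$ are small for large $k$. If $z\notin Z$, this contradicts (12), whether $x_k$ stays in a small ball about $z$ or leaves it. So $z\in Z_\delta$.

The point $z$ is isolated in its fiber of $Z$, so it has arbitrarily small product neighborhoods surrounded by shells free of critical points. By (12), $x_k$ stays in each such neighborhood on a fixed time interval about $t$, for large $k$. Now (10) gives $\dot y(t)\in I(z)$, and (11) gives the bound on $\dot H_\infty$. If $z\in\mathcal P_j$, a small neighborhood of $z$ lies in the core for large $k$, and Lemma 4 gives $d\tau_j\,\dot y(t)\le0$.

It remains to check that $p(z)\dot y(t)>0$ off the axes. Outside the boxes, $p$ is positive on all of $I(z)$. On a face, the claim follows from the choice of the lens. In a cell, it follows from (7), using $|c|\le\delta$ in the special cells. ∎

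**Lemma 6.** *If $\delta$ was chosen small enough, then for large $k$ no pseudo-trajectory in $\Sigma_k$ goes from $H=\delta$ to $H=-\delta$.*

*Proof.* Suppose that such curves $x_k$ exist for infinitely many $k$. By (11), their durations are bounded below. We pass to subsequences freely.

Apply Lemma 5 on an initial interval. There $H_\infty(0)=\delta$ and $H_\infty\le\delta$, so $\dot H_\infty\le0$ on a set of positive measure. Hence, at some time, $x_k$ converges to a point on the axis of a special cell.

Inside this cell, choose a compact product set

$$\mathcal K=\{|q|\le r_1,\ |c|\le2\delta\}\times B_1.$$

Here $r_1$ and $B_1$ do not depend on $\delta$, and the graph $Z$ stays away from a fixed shell along $\partial B_1$. We claim that $x_k$ lies in $\mathcal K$ for its whole duration when $k$ is large. There are three ways to leave $\mathcal K$, in forward or backward time.

- Leaving through $\partial B_1$ requires crossing the shell. By (12), this raises $H_k$ by a fixed amount, which exceeds $2\delta$ for small $\delta$.
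- Leaving through $|c|=2\delta$ is excluded by Lemma 5 on a time window adjacent to the exit. In $\mathcal K$ that lemma gives $H_\infty=c(y)$ almost everywhere, so $|c(y)|\le\delta$.
- Leaving through $|q|=r_1$ requires a window of length $t_0$ in $r_1/2\le|q|\le r_1$. By Lemma 5, (7) and compactness, $\dot H_\infty\ge\gamma_1>0$ on this window. The constants $t_0$ and $\gamma_1$ do not depend on $\delta$, so this is impossible once $2\delta<\gamma_1t_0$.

This proves the claim.

On an initial interval we now have $H_\infty=c(y)$ almost everywhere and $\delta-Ct\le H_\infty\le\delta$. So the limiting initial point has $c=\delta$. It also has $|q|\le C_1\delta$, since otherwise Lemma 5 would push $H_\infty$ above $\delta$. In the same way, the limiting final point has $c=-\delta$ and $|q|\le C_1\delta$.

Consequently, $\tau=\varphi(q)-c$ increases along $x_k$ by $2\delta-O(\delta^2)+o(1)$. This exceeds $\delta$ for small $\delta$ and large $k$. But $\mathcal K$ lies in the core for large $k$, which contradicts Lemma 4. ∎

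### G. From the Closed Loop to a CBF

*Proof of Theorem 2.* Fix one $k$ for which Lemma 6 holds. Let $\mathcal R$ be the set of points reachable by pseudo-trajectories from $\{\psi>0\}\setminus\Sigma$. This set is open and contains $\{\psi>0\}\setminus\Sigma$. By Lemma 6, it misses $\{\psi<0\}\setminus\Sigma$.

Choose finitely many compactly supported vector fields that span $TM$ near $\Sigma$. Let $\phi_v$ be the composition of their flows for the times $v=(v_1,\dots,v_N)$. For a smooth probability density $\pi$ concentrated near $v=0$, set

$$h_0(x)=\int\mathbf 1_{\mathcal R}(\phi_v(x))\,\pi(v)\,dv.$$

Near $\Sigma$, this function is smooth because $v\mapsto\phi_v(x)$ is a submersion. Outside a small neighborhood of $\Sigma$, it equals $1$ where $\psi>0$ and $0$ where $\psi<0$.

For small $v$, the map $\phi_v$ sends every curve with $|\dot x-A|<1/(2\Lambda)$ to a pseudo-trajectory. Hence $h_0$ is nondecreasing along all such curves, which gives

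$$dh_0(A)\ge\frac{|dh_0|}{2\Lambda}.$$

Take a regular value $a\in(0,1)$ of $h_0$, and put $\tilde h=h_0-a$. Then $d\tilde h(A)>0$ on $\{\tilde h=0\}$. Where also $\partial_w\tilde h=0$, this reads $\partial_y\tilde h\,\tilde F>0$. So $\tilde h$ is a strict CBF for $\tilde F$.

Away from $\Sigma$, the functions $\tilde h$ and $\psi$ have the same sign. We may therefore interpolate between them, without creating zeros, so that $\tilde h=\psi$ outside $\mathcal W$. Then $h=\tilde h\circ\Phi^{-1}$ is a strict CBF for (1) that equals $\psi$ outside a compact subset of $\Omega$. ∎

## V. Examples

**Example 1 (continued).** All eight singular points are nondegenerate, and the Hessian has rank three. The drift is analytic and is nonzero at these points, so Assumption 1 holds. At the two extrema, $R=F=7$.

At a saddle, $\sum\cos w_i=\pm1$ throughout $\mathcal L(x)$, so $F=-1+a\sum\sin^2w_i$ there. The largest value of $\sum\sin^2w_i$ on this level set is $8/3$, attained when every cosine equals $\pm1/3$. Linear interpolation of the cosines joins the saddle to such a point within the level set. Hence $R=-1+8a/3$, and Theorem 3 gives the threshold $a=3/8$.

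**Example 2 (a constant-speed aircraft).** Let $\dot y=w$ and $\dot w=u\times w$, with $y,u\in\mathbb R^3$ and $w\in S^2$. Consider the geofence $\psi_0=1-|y|^2$. In radial outward flight, $L_gL_f\psi_0=0$. The boundary of the ReCBF safe set contains such a state, at which the rectifier is active, so the hypothesis of [8, Thm. 1] fails.

A different formula cannot fix this while keeping the shape of the set. No feedback has an equilibrium, so by the Poincaré–Hopf theorem every compact safe set of a strict CBF has Euler characteristic zero; compare [9], [10]. The constraint set has Euler characteristic two.

Nevertheless, Corollary 1 applies. For every $\varepsilon>0$, some strict CBF has a safe set between $\{|y|\le1-\varepsilon\}\times S^2$ and $\{|y|<1\}\times S^2$. This safe set necessarily has a different topology from the constraint set.

**Example 3 (one input is not enough).** Let $\dot y=(\cos w,\sin w)$ and $\dot w=u$, with $w\in\mathbb R$. Let $\{\psi_0\ge0\}$ be a planar disc with two holes, with $0$ a regular value of $\psi_0$. All hypotheses of Corollary 1 hold except $m\ge2$. Let $K$ be a figure eight around the two holes, placed at $w=0$.

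Suppose that a safe set $\mathcal S$ as in the corollary exists. The closed-loop field has no zero on $\mathbb R^3$, so its normal plane bundle is trivial. The field is transverse to $\partial\mathcal S$, so every component of $\partial\mathcal S$ is a torus.

Take the component of $\mathcal S$ that contains $K$, and fill in the bounded components of its complement. The resulting region is bounded by one torus, so its first Betti number is one by Alexander duality. It still lies in $\{\psi_0>0\}\times\mathbb R$, because every component of the complement of that set is unbounded. But the isomorphism $H_1(K)\to H_1(\{\psi_0>0\}\times\mathbb R)\cong\mathbb Z^2$ factors through the first homology of this region, a contradiction. Thus Assumption 1(b) cannot be omitted from Theorem 2.

## VI. Discussion and Conclusions

This paper studied which constraints with compact boundary can be rectified for system (1) with unconstrained inputs. Under Assumption 1, and when nondegenerate singular points are dense, the sign of the recovery rate (3) decides the question except at rate zero. Singular points with a definite Hessian are rigid. At the others, helpful drift anywhere on the same boundary component of the fiber is enough.

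The results have limitations. The construction uses very large gains and gives neither a closed-form CBF nor a bound on the input. The case of rate zero remains open, as does a criterion for single-input systems. The recovery rate is also a first-order quantity in $y$. For a constraint of weak relative degree three or more, $L_f\psi$ is constant on connected fibers. The theorems must then be applied to an intermediate function with compact zero set, or to a subsystem followed by backstepping. Finding explicit rectifiers that cover the whole range $R>0$, with controlled Lipschitz constants, is a natural next problem.
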